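# Noise Cancellation by Similarity Calibration: A Sharp Privacy Threshold in Decentralized Stochastic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized learning on non-IID data, agents exchange noisy gradients and may correct them before use. The DPDL algorithm of Yuan et al. pulls each noisy gradient toward the agent's clean gradient, by an amount that depends on their cosine similarity. This correction reads the noise, and we ask whether it can undo the noise. We show that it does so exactly when the calibration strength $a$ reaches an explicit threshold $a^*$, about $11.235$ for the sigmoid used in DPDL. Consider $T$ rounds, sampling rate $q\ge T^{-1/2}$, batch size $B$, large dimension $d$ and fixed $(\epsilon,\delta)$. The least noise multiplier that protects against an eavesdropper is $\Theta(q\sqrt T)$ when $a<a^*$, and $\Theta(q\sqrt T+\min\{B/\sqrt d,\ q^2T^2\sqrt d\})$ when $a\ge a^*$. Below the threshold we determine the exact asymptotic Gaussian privacy constant. Above it, a test with exponentially small false-positive rate detects a single record, so the published guarantee of DPDL fails. Hiding one incoming link removes the transition, but on a ring it still costs an extra factor of order $a$. We also give a small modification that is private for every $a$.

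## I. Introduction

Decentralized learning lets a group of agents train a model by communicating only with their neighbors [2]. When their data are non-IID, the local models drift apart. One remedy is to exchange *cross-gradients*, which are gradients of a neighbor's model on one's own data [3], [4]. Gradients reveal data, so they are clipped and perturbed to obtain *Differential Privacy* (DP) [5], [6].

The noise makes the gradients harder to use. DPDL [1] therefore *calibrates* every perturbed gradient, including the agent's own. It adds a multiple of the clean self-gradient, and the multiple is larger when the cosine similarity of the two is smaller. The privacy analysis in [1] fixes the noise, bounds the sensitivity of the calibrated aggregate, and treats the result as a Gaussian mechanism.

However, calibration is a negative feedback on the noise. If the noise happens to point against the clean gradient, the similarity drops and more of the clean gradient is added. The effect looks harmless, because in dimension $d$ the similarity fluctuates by only $O(d^{-1/2})$. But it multiplies a vector whose length can be of order $\sqrt d$ noise standard deviations. This leads to our question: **can similarity calibration cancel the noise, and how much noise does it really need?**

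In this paper, we answer the question for a class of calibration functions that includes the one in DPDL. Our contributions are the following.

- We find a sharp threshold $a^*$ on the calibration strength. Below it we prove a Gaussian DP guarantee with the optimal constant, which diverges at the threshold.
- At and above the threshold, we give a test that detects one record with almost no false positives, and a matching privacy bound. Together these determine the minimum noise level, which can grow like $T^2$ instead of $\sqrt T$.
- We show that one hidden link restores the $\sqrt T$ law. On a ring the privacy constant is then $\Theta(a^2)$, although the sensitivity is $O(a)$. We also repair the calibration.

Sec. II reviews earlier work and Sec. III sets up the model. Sec. IV describes the cancellation and our test. Sec. V states the theorems, Sec. VI evaluates the threshold on standard topologies, and Sec. VII concludes. All proofs are in the appendices.

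## II. Related Literature

Private decentralized methods such as [7], [8] add noise that the rest of the algorithm never inspects. Gaussian DP [9] and amplification by sampling [10] account tightly for such Gaussian steps, and [16] proves a central limit theorem for other additive noises. Denoising from the released value alone is free by post-processing [11]. The authors of [12] consider scaling a noisy gradient by its closeness to the clean one. They note that this would affect the guarantee and avoid it. DPDL [1] does use the clean gradient. Its Theorem 1 asserts that, for a fixed network, noise of order $q\sqrt T$ suffices at every calibration strength.

Outputs that depend nonlinearly on the noise also arise in objective perturbation [13], [14], where the analysis inverts the map from noise to output. The closest recent work is [15], which treats gradient descent on a perturbed objective. It includes an example in which a noise-dependent initial point cancels the perturbation exactly. That cancellation is linear and removes all the noise. Ours is nonlinear, affects one of $d$ directions, and occurs only at particular gradient norms.

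We borrow several ideas. Gaussian isoperimetry is used in [17] to prove Gaussian DP for the regularized exponential mechanism. Total variation is bounded in [18] by Gaussian integration by parts with a regularized denominator. It is classical that singular densities allow unusually fast inference [19]. To our knowledge, the threshold and the resulting noise requirements are new.

## III. System Model and Preliminary

### A. Calibrated Cross-Gradient Aggregation

There are $N$ agents with mixing weights $w_{ij}$. Fix an agent $i$. Its neighborhood $\mathcal N_i$ consists of $i$ and $k\ge1$ other agents. In each round it draws $B$ of its $D_i$ records uniformly without replacement, and we put $q=B/D_i$.

At its own model and at each neighbor's model, the agent clips the per-sample gradients of this batch to norm $C$. It sums them, adds independent $\mathcal N(0,\sigma^2C^2I_d)$ noise, and divides by $B$. It sends out the $k$ cross-gradients and keeps the self-gradient $\ddot g^{ii}$, whose noiseless version is $\hat g^{ii}$. After receiving $\ddot g^{ij}$ from its neighbors, it forms

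$$\tilde g^i=\sum_{j\in\mathcal N_i}\Big(\frac{\ddot g^{ij}}{\sqrt{w_{ij}}\,N}+\alpha w_{ij}\,c\big(S(\ddot g^{ij},\hat g^{ii})\big)\,\hat g^{ii}\Big).\tag{1}$$

Here $S$ is cosine similarity, $\alpha>0$, and the second term is zero if $\hat g^{ii}=0$. The agent then broadcasts the momentum $\tilde v^i_t=\beta v^i_{t-1}+\tilde g^i_t$ and a model computed from it, and sets $v^i_t=\sum_jw_{ij}\tilde v^j_t$. Initial values are public.

**Assumption 1.** The function $c$ is smooth and positive on $[-1,1]$, and convex on $[0,1]$.

DPDL uses the sigmoid $c(s)=1/(1+e^s)$, which satisfies this assumption.

We measure gradients in noise units. Put $g=B\hat g^{ii}/(\sigma C)$ and $r_j=B\ddot g^{ij}/(\sigma C)$, so that $r_i=g+Z$ with $Z\sim\mathcal N(0,I_d)$. Let $a_j=\alpha N\sqrt{w_{ii}}\,w_{ij}$ and $\nu_j=\sqrt{w_{ii}/w_{ij}}$. The **calibration strength** is

$$a=a_i=\alpha N w_{ii}^{3/2}.$$

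Up to a public factor, (1) equals $F(g,Z)+\sum_{j\ne i}\nu_jr_j$, where

$$F(g,z)=g+z+a\,c\big(S(g+z,g)\big)\,g+b(g)\,g,\qquad b(g)=\sum_{j\ne i}a_j\,c\big(S(r_j,g)\big).\tag{2}$$

We always have $\|g\|\le B/\sigma$, and replacing one record moves $g$ by at most $\Delta=2/\sigma$.

### B. Threat Model

The adversary is an eavesdropper who sees all messages on the links of agent $i$. A coalition of its neighbors has the same view. The momenta reveal $\tilde g^i$, so in each round the eavesdropper learns $F(g,Z)$ and the $k$ outgoing cross-gradients. Sec. V-D treats a weaker adversary.

### C. Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D')\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D)\in E]+\delta$ for all events $E$ and all $\mathcal D,\mathcal D'$ that differ by replacing one record.

**Definition 2.** Let $\delta_\mu(\epsilon)$ be the least such $\delta$ for the pair $\mathcal N(0,1),\mathcal N(\mu,1)$. A mechanism is $(\mu,\zeta)$-GDP if it is $(\epsilon,\delta_\mu(\epsilon)+\zeta)$-DP for all $\epsilon\ge0$.

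The case $\zeta=0$ is Gaussian DP [9]. We write $\delta_{q,\mu,T}(\epsilon)$ for the bound of [9] on $T$ rounds of $(\mu,0)$-GDP steps with sampling rate $q$.

**Definition 3.** The *minimum noise level* $\sigma^*$ is the infimum of all $\sigma_0$ such that the $T$-round view is $(\epsilon,\delta)$-DP for agent $i$ whenever $\sigma\ge\sigma_0$, for every loss function and all data of the other agents.

The letter $K$ denotes positive constants that may change from line to line. They depend only on $c$, $\alpha$, the network and parameters declared fixed. They never depend on $d,B,q,T,\sigma$, the data or the incoming messages.

## IV. Our Test Based on Noise Cancellation

### A. The Surviving Noise

Write $g=m\mathbf e$ with $\|\mathbf e\|=1$ and $m>0$. Let $u=\langle Z,\mathbf e\rangle$ and $\rho=\|Z-u\mathbf e\|$. The part of $F(g,Z)$ orthogonal to $\mathbf e$ is $Z-u\mathbf e$, so an observer who knows $\mathbf e$ also knows $\rho$. The remaining coordinate is $b(\mathbf e)m+H(u,\rho,m)$, where

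$$H(u,\rho,m)=m+u+am\,c\Big(\frac{m+u}{\sqrt{(m+u)^2+\rho^2}}\Big).\tag{3}$$

Let $\theta=m/\sqrt d$ be the signal-to-noise ratio, and let $s=\theta/\sqrt{1+\theta^2}$ be the typical similarity. At $u=0$ and $\rho=\sqrt d$, the derivative of $H$ in $u$ is

$$J(\theta)=1+a\,s(1-s^2)\,c'(s).\tag{4}$$

This is the fraction of the noise along $g$ that survives calibration. It tends to $1$ as $\theta\to0$ and as $\theta\to\infty$. Define

$$\frac1{a^*}=\max_{0\le s\le1}\big\{-s(1-s^2)\,c'(s)\big\}.\tag{5}$$

Then $\min J=1-a/a^*$. A nondecreasing $c$ has $a^*=\infty$. When $a\ge a^*$, let $\theta_*$ be the smallest zero of $J$.

### B. The Test

At $m_0=\theta_*\sqrt d$, the map $u\mapsto H(u,\rho,m_0)$ has a local minimum among the typical values of $u$. The output therefore lies just above a floor that the observer can compute. A slightly shorter gradient can fall below this floor.

**Algorithm 1** (at the eavesdropper). The inputs are a direction $\mathbf e$ and a small constant $\eta>0$.

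1. In each round, recover $W=F(g,Z)$ and compute $b(\mathbf e)$ from the incoming messages.
2. Compute $\rho=\|W-\langle W,\mathbf e\rangle\mathbf e\|$.
3. Raise an alarm if $\langle W,\mathbf e\rangle<b(\mathbf e)m_0+\min_{|u|\le\eta\sqrt d}H(u,\rho,m_0)$.

## V. Theoretical Analysis

### A. Privacy Below the Threshold

Call $\bar\theta\in(0,\infty]$ *safe* if $\inf_{\theta<\bar\theta}J(\theta)>0$. Thus $\infty$ is safe when $a<a^*$, and otherwise the safe values are those below $\theta_*$.

Let $A=I+(J(\theta)-1)\mathbf e\mathbf e^\top$, and let $M$ be the Jacobian of $g\mapsto b(g)g$:

$$M=b(\mathbf e)I+\mathbf e\sum_{j\neq i}a_jc'(S_j)\big(r_j/\|r_j\|-S_j\mathbf e\big)^\top,\qquad S_j=S(r_j,\mathbf e).$$

For safe $\bar\theta$ define

$$\Lambda^*(\bar\theta)=\sup\big\|I+A^{-1}\big(ac(s)I+M\big)\big\|<\infty.\tag{6}$$

The supremum is over $0<\theta<\bar\theta$, unit vectors $\mathbf e$ and nonzero $r_j$, in any dimension.

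**Theorem 1.** Fix a safe $\bar\theta$ and $\Lambda>\Lambda^*(\bar\theta)$. Let $\sigma\ge1$ and $B\le\bar\theta\sigma\sqrt d$.

(a) For all incoming messages, $F(g,Z)$ is a $(2\Lambda/\sigma,\,Ke^{-d/K})$-GDP function of the batch.

(b) With $\mu=2\sqrt{\Lambda^2+k}/\sigma$, the $T$-round view is $(\epsilon,\ \delta_{q,\mu,T}(\epsilon)+KTe^{-d/K})$-DP for all $\epsilon\ge0$.

The constant is optimal: for $\Lambda<\Lambda^*(\bar\theta)$, statement (a) fails even if its error term is replaced by any $o(1)$ as $d\to\infty$.

For the sigmoid, put $\bar a=\sum_{j\ne i}a_j$. Taking $r_j=-\mathbf e$ for the lower bound, and using $\|M\|\le\frac{15}{16}\bar a$ from [1, Lemma 2] for the upper bound, we get

$$1+\sup_{\theta<\bar\theta}\frac{ac(s)+0.73\,\bar a}{J(\theta)}\ \le\ \Lambda^*(\bar\theta)\ \le\ 1+\sup_{\theta<\bar\theta}\frac{ac(s)+0.94\,\bar a}{J(\theta)}.$$

So $\Lambda^*(\infty)$ grows like $1/(a^*-a)$ near the threshold. The proof of Theorem 1 is in Appendix B.

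### B. Privacy At and Above the Threshold

**Theorem 2.** Let $\sigma\ge1$ and $\xi=d^{1/4}/\sqrt\sigma$.

(a) Suppose $a\ge a^*$, $B\ge\theta_*\sigma\sqrt d$ and $d\ge K$. There are a linear loss and adjacent datasets $\mathcal D,\mathcal D'$ for which Algorithm 1 satisfies

$$\Pr_{\mathcal D}[\text{alarm}]\le2Te^{-d/K},\qquad \Pr_{\mathcal D'}[\text{alarm}]\ge1-\Big(1-\frac{q\xi}{\xi+K}\Big)^T.$$

(b) For all $a$ and $B$, the view is $\big(0,\ KqT(\xi+e^{-d/K})\big)$-DP.

With full batches and $\sigma=o(\sqrt d)$, a single round thus identifies the dataset with probability tending to one. Raising $\epsilon$ to a larger constant does not help, because false alarms are exponentially rare. The proof is in Appendix C.

### C. Minimum Noise Level

**Theorem 3.** Fix $\epsilon\ge0$ and $0<\delta<1/2$. If $q\sqrt T\ge1$ and $d\ge K\ln(2T)$, then

$$\sigma^*=\begin{cases}\Theta\big(q\sqrt T\big),&a<a^*,\\[1mm] \Theta\Big(q\sqrt T+\min\big\{B/\sqrt d,\ q^2T^2\sqrt d\big\}\Big),&a\ge a^*.\end{cases}$$

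If moreover $a\ge a^*$, $d/\ln(2T)\to\infty$ and $q\sqrt{Td}\ll B\ll q^2T^2d$, then

$$\sigma^*=(1+o(1))\,\frac{B}{\theta_*\sqrt d}.$$

In this last regime the leading term does not depend on $\epsilon$, $\delta$ or $T$, and larger batches need *more* noise. Privacy requires that the signal-to-noise ratio cannot reach $\theta_*$.

Theorem 3 contradicts [1, Theorem 1] for $a\ge a^*$, whatever the constants in that bound. The run-dependent ratio appearing there is bounded outside an event of probability $KTe^{-d/K}$, so it does not close the gap. The proof is in Appendix D.

### D. Hidden Links and a Repair

The proof in [1] counts the neighbors' noise as protection for agent $i$, which presumes that incoming cross-gradients are hidden. We now consider that model.

**Theorem 4.** Suppose at least one incoming cross-gradient is hidden in every round. Then for every $a$ there is a finite $\Lambda$ such that statements (a) and (b) of Theorem 1 hold for all $B$ and $\sigma\ge1$, with $\tilde g^i$ in place of $F(g,Z)$.

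On a ring with weights $1/3$, the sigmoid and $a\ge8$, one can take $\Lambda=O(a^2)$ with an absolute constant. No $\Lambda<a^2/5$ is valid in (a), even if only $\tilde g^i$ is visible.

On this ring the ratio of sensitivity to noise is $O(a)/\sigma$. An analysis based on that ratio is therefore too optimistic by a factor of order $a\asymp\alpha N$.

The feedback on the agent's own noise can be removed at little cost.

**Proposition 1.** Let $F^\circ$ be (2) with $S(g+z,g)$ replaced by $s=\|g\|/\sqrt{\|g\|^2+d}$. For all $a,B,d,\sigma$, the release $F^\circ(g,Z)$ is $(2\Lambda_0/\sigma,0)$-GDP, where $\Lambda_0=\sup\|A+ac(s)I+M\|<\infty$. Moreover,

$$\mathbb E\|F(g,Z)-F^\circ(g,Z)\|^2\le12a^2\|c'\|_\infty^2.$$

For comparison, the noise itself has $\mathbb E\|Z\|^2=d$. Both proofs are in Appendix E.

## VI. Numerical Examples

For the sigmoid, the maximum in (5) is attained at $s\approx0.547$, and $a^*\approx11.235$. The table uses the values of $\alpha$ from the experiments in [1]. That paper does not list its mixing weights, so we take them uniform on each neighborhood.

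| Topology | $\alpha$ | $N$ | $a$ | $\min J$ |
|---|---|---|---|---|
| Fully connected | 1.5 | 30 | 0.27 | 0.976 |
| Ring | 2 | 10 | 3.85 | 0.657 |
| Ring | 2 | 20 | 7.70 | 0.315 |
| Ring | 2 | 29 | 11.16 | 0.006 |
| Ring | 2 | 30 | 11.55 | −0.028 |

The fully connected network is far from the threshold. The ring crosses it at $N=30$, the largest size tested in [1], with $\theta_*\approx0.53$. Our lower bounds concern worst-case data, as DP requires. We do not claim that the reported training runs reached this signal-to-noise ratio.

## VII. Conclusion

Similarity calibration can cancel the noise along the gradient while keeping the sensitivity bounded. We have located the threshold at which this happens, found the optimal privacy constant below it, and determined the minimum noise level on both sides. A hidden link weakens the effect, and computing the self-similarity without the realized noise removes the transition. The exact constant with hidden links on a general graph remains open.

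## Appendix A. Auxiliary Lemmas

Lemma 1 reduces $T$ rounds to one round. Lemma 2 estimates the derivatives of $F$ at typical noise values. Lemma 3 turns such estimates into privacy. Throughout, $\sigma\ge1$. Bounds with an error term $Ke^{-d/K}$ are trivial for bounded $d$, so we take $d$ large.

**Lemma 1.** Fix $\Lambda$. Suppose that, given the past and the visible incoming messages, the aggregate is a $(2\Lambda/\sigma,\zeta)$-GDP function of the batch. With $\mu=2\sqrt{\Lambda^2+k}/\sigma$, the view is $(\epsilon,\delta_{q,\mu,T}(\epsilon)+KT\zeta)$-DP for all $\epsilon\ge0$. If $\mu\le1$, then $\delta_{q,\mu,T}(0)\le q\mu\sqrt T$.

*Proof.* We use the following facts about symmetric trade-off functions [9].

- A mechanism is $f$-DP exactly when it is $(\epsilon,\delta_f(\epsilon))$-DP for all $\epsilon\ge0$, where $\delta_f$ is the profile of $f$.
- Adaptive composition takes tensor products, and Gaussian parameters add in squares.
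- The function $f\otimes f_{0,\zeta}$ has profile $\zeta+(1-\zeta)\delta_f$.

Hence a profile at most $\delta_f+\zeta$ gives $f\otimes f_{0,\zeta'}$-DP with $\zeta'=\zeta/(1-\delta_f(0))$. This in turn gives a profile at most $\delta_f+\zeta'$.

Composing the aggregate with the $k$ outgoing Gaussian cross-gradients therefore yields $(\mu,K\zeta)$-GDP on the batch. Sampling turns $(\epsilon,\delta)$ into $(\ln(1+q(e^\epsilon-1)),q\delta)$ [10]. Applied to $\delta_\mu$, this gives the profile $\delta_{q,\mu,1}$ of the trade-off function $C_q(G_\mu)$ of [9]. So one round is $C_q(G_\mu)\otimes f_{0,K\zeta}$-DP.

Incoming cross-gradients do not depend on the current batch, and all other messages are post-processing. Composition proves the first claim, since $\delta_{q,\mu,T}$ is the profile of $C_q(G_\mu)^{\otimes T}$.

For the second claim, let $\mathsf H_\gamma(P\|Q)=\int(dP-\gamma\,dQ)_+$. By [21],

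$$\mathrm{KL}(P\|Q)=\int_1^\infty\big(\gamma^{-1}\mathsf H_\gamma(P\|Q)+\gamma^{-2}\mathsf H_\gamma(Q\|P)\big)\,d\gamma.$$

Let $\mathsf L$ be the likelihood ratio of $\mathcal N(\mu,1)$ to $\mathcal N(0,1)$, evaluated under the latter. A pair with trade-off function $C_q(G_\mu)$ has KL divergence at most

$$2q^2\int_1^\infty\delta_\mu(\ln\gamma)\,d\gamma=q^2\,\mathbb E(\mathsf L-1)_+^2\le q^2(e^{\mu^2}-1)\le2q^2\mu^2.$$

Additivity of KL and Pinsker's inequality finish the proof. ∎

Now fix $g$ and $h$ with $0<\|h\|\le\Delta$, and put $g_\tau=g+\tau h$ for $\tau\in[0,1]$. Let $V$ be a subspace of dimension at most three containing $g$ and $h$, and let $P$ be the projection onto it. For $0<\eta\le1/8$ set

$$\Omega=\{z:\ \|Pz\|^2\le\eta^2d,\ \ |\|z\|^2-d|\le\eta d\},\qquad \chi(z)=\chi_0\Big(\frac{\|Pz\|^2}{\eta^2d}\Big)\chi_0\Big(\frac{\|z\|^2-d}{\eta d}\Big).$$

Here $\chi_0:\mathbb R\to[0,1]$ is a fixed smooth function, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Then $\|D^l\chi\|=O((\eta\sqrt d)^{-l})$ for $l=1,2$, with absolute constants. By chi-square tail bounds, $Z$ lies in the interior of $\{\chi=1\}$ except with probability $\zeta_0\le K_\eta e^{-d/K_\eta}$. Only constants written $K_\eta$ may depend on $\eta$.

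Call a function on $\Omega$ *tame* if its $z$-derivatives of order $l=0,1,2$ have norm at most $Kd^{-l/2}$. Sums, products and inner products of tame functions are tame. So are their compositions with fixed functions that are smooth on a compact set containing the range.

In the next lemma, $\mathbf e,\theta,s,A,M$ refer to $g_\tau\ne0$. We write $y=g_\tau+z$, $R=\|y\|$, $\hat y=y/R$ and $S=\langle\hat y,\mathbf e\rangle$.

**Lemma 2.** On $\Omega$ we have $D_zF=I+\mathbf ep^\top$ and $\partial_\tau F(g_\tau,z)=f\in V$, where

$$p=ac'(S)\frac{\|g_\tau\|}R(\mathbf e-S\hat y),\qquad f=(1+ac(S))h+Mh+\langle p+ac'(S)(\hat y-S\mathbf e),h\rangle\mathbf e.$$

The functions $p$, $f/\Delta$ and

$$\hat J:=1+\langle p,\mathbf e\rangle=1+ac'(S)(1-S^2)\|g_\tau\|/R\tag{7}$$

are tame. With $f_0=(A+ac(s)I+M)h$,

$$Pp=(J(\theta)-1)\mathbf e+O(\eta),\qquad \hat J=J(\theta)+O(\eta),\qquad f=f_0+O(\eta\Delta).\tag{8}$$

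*Proof.* The formulas follow from $\nabla_zS=(\mathbf e-S\hat y)/R$ and $\nabla_gS=\nabla_zS+(\hat y-S\mathbf e)/\|g_\tau\|$.

Put $R_0^2=\|g_\tau\|^2+d$. On $\Omega$,

$$|R^2-R_0^2|\le2\eta\|g_\tau\|\sqrt d+\eta d\le2\eta R_0^2.$$

So $R\ge R_0/2$, and $\hat y$, $\|g_\tau\|/R$ and $S$ are tame. Also $\|g_\tau\|/R=s+O(\eta)$ and $P\hat y=(g_\tau+Pz)/R=s\mathbf e+O(\eta)$. Substituting these, and using $h\in V$, gives (8). ∎

For a vector field $v$ write $D^*v=\langle z,v\rangle-\operatorname{div}v$. If $v$ is smooth and compactly supported, Gaussian integration by parts gives

$$\mathbb E\langle\nabla\phi,v\rangle=\mathbb E[\phi\,D^*v].\tag{9}$$

In particular $\mathbb E\,D^*v=0$.

**Lemma 3.** Fix $L$. Suppose that for each $\tau$ with $g_\tau\ne0$ there are

- a smooth field $v$ on $\Omega$ with $D_zF\,v=\partial_\tau F$ and $\|D^*(\chi v)\|_{L^2}\le K_\eta\Delta$, and
- a mean-zero $L\Delta$-Lipschitz function $\ell$ that equals $D^*(\chi v)$ on the interior of $\{\chi=1\}$.

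Then the pair $F(g,Z),F(g+h,Z)$ satisfies the inequalities of $((L+\eta)\Delta,\ K_\eta e^{-d/K_\eta})$-GDP.

*Proof.* Let $\Phi$ be the standard normal distribution function and $\mathcal I=\Phi'\circ\Phi^{-1}$. Gaussian isoperimetry [20] says that the $r$-neighborhood of a set of measure $\Phi(x)$ has measure at least $\Phi(x+r)$. Applied to sublevel sets of $\ell$, it shows that $\ell(Z)$ has the law of $\kappa(X)$, where $X\sim\mathcal N(0,1)$ and $\kappa$ is nondecreasing and $L\Delta$-Lipschitz.

Let $0\le\psi(Z)\le1$ have mean $Q$. Then

$$\mathbb E[\psi\ell]\le\mathbb E\big[\kappa(X)\mathbf 1\{X>-\Phi^{-1}(Q)\}\big]\le L\Delta\,\mathcal I(Q).\tag{10}$$

The first step is rearrangement. The second holds because $L\Delta X-\kappa(X)$ is nondecreasing in $X$ and has mean zero. The same bound applies to $-\ell$.

Take a smooth $\varphi:\mathbb R^d\to[0,1]$ and put $Q(\tau)=\mathbb E[\chi\,\varphi(F(g_\tau,Z))]$. This function is Lipschitz in $\tau$. By (9), whenever $g_\tau\ne0$,

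$$Q'(\tau)=\mathbb E\langle\nabla_z(\varphi\circ F),\chi v\rangle=\mathbb E[\varphi(F)\,D^*(\chi v)].$$

The integrand equals $\chi\varphi(F)\ell$ outside an event of probability $\zeta_0$, and $\|\ell\|_{L^2}\le L\Delta$ by the Gaussian Poincaré inequality. By (10) and Cauchy–Schwarz,

$$|Q'|\le L\Delta\,\mathcal I(Q)+K_\eta\Delta\sqrt{\zeta_0}.$$

Put $\mu=(L+\eta)\Delta$ and $\zeta=2K_\eta\sqrt{\zeta_0}/\eta$. Since $\mathcal I(Q)\ge\frac12\min\{Q,1-Q\}$, we have $|(\Phi^{-1}\circ Q)'|\le\mu$ whenever $Q\in[\zeta,1-\zeta]$. With $\Gamma(x)=\Phi(\Phi^{-1}(x)+\mu)$, it follows that

$$Q(1)\le\Gamma(\max\{Q(0),\zeta\})+\zeta\le e^\epsilon Q(0)+\delta_\mu(\epsilon)+e^{\mu^2/2}\sqrt\zeta+\zeta.$$

Here $\Gamma(x)\le e^\epsilon x+\delta_\mu(\epsilon)$ by the definition of $\delta_\mu$, and $\Gamma(\zeta)\le e^{\mu^2/2}\sqrt\zeta$ by Cauchy–Schwarz. Removing $\chi$ costs at most $\zeta_0$. Finally, approximate indicators by smooth $\varphi$, and reverse the path for the other direction. ∎

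## Appendix B. Proof of Theorem 1

*Upper bound.* The segment $g_\tau$ stays in the ball of radius $\bar\theta\sqrt d$. By (8), for small $\eta$ the function $\hat J$ is bounded away from zero on $\Omega$. Define

$$v=f-\hat J^{-1}\langle p,f\rangle\mathbf e,\qquad v_0=A^{-1}f_0.\tag{11}$$

Then $D_zF\,v=f$. The field $v/\Delta$ is tame and takes values in $V$. Moreover $\|v-v_0\|\le K\eta\Delta$ and $\|v_0\|\le\Lambda^*(\bar\theta)\Delta$.

Let $w=\chi(v-v_0)$. The product rule gives $\|D^lw\|\le K\eta\Delta(\eta\sqrt d)^{-l}$ for $l=0,1,2$. As $w$ takes values in $V$, we have $D^*w=\langle Pz,w\rangle-\operatorname{div}w$, and the divergence has at most three terms. For $d\ge\eta^{-2}$ this yields

$$\|\nabla D^*w\|\le\|w\|+\eta\sqrt d\,\|Dw\|+3\|D^2w\|\le K\eta\Delta.$$

Thus $\ell=\langle z,v_0\rangle+D^*w$ has mean zero and is $(\Lambda^*(\bar\theta)+K\eta)\Delta$-Lipschitz. It agrees with $D^*(\chi v)$ on the interior of $\{\chi=1\}$. Also $|D^*(\chi v)|\le K_\eta\Delta(1+\|Pz\|)$. Lemma 3 with small $\eta$ proves (a), and Lemma 1 proves (b).

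*Optimality.* Fix $\sigma$ and $0<\theta<\bar\theta$. Fix vectors $\mathbf e,h,r_j$ with $\|h\|=\Delta$, put $g=\theta\sqrt d\,\mathbf e$, and let $d\to\infty$.

The pair $g,g+h$ comes from adjacent batches of size $B=\lceil\theta\sigma\sqrt d\rceil+2\le\bar\theta\sigma\sqrt d$. Indeed, let one record contribute $\mp h/2$ and let the others share $g+h/2$ equally.

Let $W=F(g+\iota h,Z)$ with $\iota\in\{0,1\}$. The observer knows $Z^\perp=(I-P)Z=(I-P)W$. Integrate the derivatives in Lemma 2 along the segment from $(g,Z^\perp)$ to $(g+\iota h,Z)$. With $\eta=d^{-1/4}$, the noise coordinate stays in $\Omega$ with probability tending to one. Since $A$ and $f_0$ are continuous in $g/\sqrt d$, (8) gives

$$W-F(g,Z^\perp)=A\,PZ+\iota f_0+o_P(1).$$

Applying $A^{-1}$ yields, in the limit, a standard Gaussian vector shifted by $\iota v_0$. So the total variation distance has lower limit at least $\delta_{\|v_0\|}(0)$. By (6), $\|v_0\|/\Delta$ can be taken arbitrarily close to $\Lambda^*(\bar\theta)$. ∎

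## Appendix C. Proof of Theorem 2

*Part (a).* Let the loss be the inner product of the record with the model. Put $\gamma=\theta_*\sigma\sqrt d/B\le1$. All records of $\mathcal D$ equal $\gamma C\mathbf e$, and $\mathcal D'$ replaces one of them by $(\gamma-1)C\mathbf e$. Clipping has no effect. Hence $g=m\mathbf e$, with $m=m_0-1/\sigma$ if the changed record is sampled and $m=m_0$ otherwise.

Let $s$ correspond to $\theta_*$. At the point $(0,\sqrt d,m_0)$, differentiating (3) gives

$$H_u=0,\qquad H_m=ac(s)>0,\qquad \sqrt d\,H_{uu}=a\,s(1-s^2)^{3/2}\big[(1-s^2)c''(s)-3sc'(s)\big]>0.$$

The last inequality holds because $c''(s)\ge0$ and because $J(\theta_*)=0$ forces $c'(s)<0$.

The function $H$ is homogeneous of degree one. So there are constants $\eta>0$ and $K_1\ge1$ such that, on the cube of half-width $\eta\sqrt d$ around this point,

$$H_m\ge1/K_1,\qquad 1/K_1\le\sqrt d\,H_{uu}\le K_1,\qquad \sqrt d\,|H_{u\rho}|\le K_1.$$

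Run Algorithm 1 with this $\eta$. If $m=m_0$, an alarm requires $|u|>\eta\sqrt d$. This has probability at most $2e^{-\eta^2d/2}$ in each round, which proves the first bound.

Now let $m=m_0-1/\sigma$, and suppose $|\rho-\sqrt d|\le\eta\sqrt d/(2K_1^2)$. Then $|H_u(0,\rho,m_0)|\le K_1|\rho-\sqrt d|/\sqrt d$. So the minimizer $u_*=u_*(\rho)$ in Algorithm 1 is a critical point, and

$$|u_*|\le K_1^2|\rho-\sqrt d|\le\eta\sqrt d/2.$$

For $|u|\le\eta\sqrt d$, Taylor's theorem gives

$$H(u,\rho,m)\le H(u_*,\rho,m_0)+\frac{K_1(u-u_*)^2}{2\sqrt d}-\frac1{K_1\sigma}.$$

Since $b(\mathbf e)\ge0$, the alarm is raised whenever $|u-u_*|\le\xi/K_1$. Such $u$ lie in the cube for large $d$, because $\xi\le d^{1/4}$.

Let $\pi_1$ be the probability of this event together with the condition on $\rho$. The variables $u$ and $\rho$ are independent, and

$$\mathbb E(\rho-\sqrt d)^2\le\mathbb E(\rho^2-d)^2/d\le2.\tag{12}$$

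With probability at least $1/2$ we have $|\rho-\sqrt d|\le2$, and then $u_*$ is bounded. Hence $\pi_1\ge\min\{1,\xi\}/K$. Chebyshev's inequality also gives $1-\pi_1\le K/d+K/\xi^2\le K/\xi^2$. Using the first bound for bounded $\xi$ and the second for large $\xi$, we obtain $\pi_1\ge\xi/(\xi+K)$.

Under $\mathcal D'$, each round therefore raises an alarm with conditional probability at least $q\xi/(\xi+K)$. This proves (a).

*Part (b).* Take $\eta=1/8$ and $0<\lambda\le1$. We first show that $\hat J$ is rarely small:

$$\mathbb E\frac{\chi}{\hat J^2+\lambda^2}\le\frac{K\sqrt d}\lambda.\tag{13}$$

On $\Omega$ we have $1-S^2\le\|z\|^2/R^2\le Kd/\|g_\tau\|^2$. If $\|g_\tau\|\ge K_2\sqrt d$ for a large constant $K_2$, then (7) gives $\hat J\ge1/2$, and (13) follows.

Suppose instead that $\|g_\tau\|\le K_2\sqrt d$. By (7), $\hat J-1$ is homogeneous of degree $-1$ in $y$, so $\langle y,\nabla\hat J\rangle=1-\hat J$. Therefore

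$$\big\langle y,\nabla\arctan(\hat J/\lambda)\big\rangle=\frac{\lambda(1-\hat J)}{\hat J^2+\lambda^2}\ge\frac\lambda{\hat J^2+\lambda^2}-\frac12.$$

Multiply by $\chi$ and apply (9). The arctangent is bounded, and

$$D^*(\chi y)=\chi\big(\langle z,g_\tau\rangle+\|z\|^2-d\big)-\langle\nabla\chi,y\rangle$$

has $L^1$ norm at most $K\sqrt d$. This proves (13).

Next we regularize (11). Put

$$\omega=\frac{\hat J^2}{\hat J^2+\lambda^2},\qquad w=\omega f-\frac{\hat J}{\hat J^2+\lambda^2}\langle p,f\rangle\mathbf e.$$

Then $w\in V$ and $D_zF\,w=\omega f$. By tameness,

$$\|w\|\le\frac{K\Delta}\lambda,\qquad \|Dw\|\le\frac{K\Delta}{\sqrt d}\Big(\frac1\lambda+\frac1{\hat J^2+\lambda^2}\Big).$$

Together with (13) and $\mathbb E\|PZ\|\le2$, this gives $\mathbb E|D^*(\chi w)|\le K\Delta/\lambda$.

Both $|\partial_\tau(\|g_\tau\|/R)|$ and $(\|g_\tau\|/R)|\partial_\tau S|$ are at most $K\Delta/R$. Hence $|\partial_\tau\hat J|\le K\Delta/\sqrt d$ and $|\partial_\tau\omega|\le K\Delta/\lambda$.

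For smooth $0\le\varphi\le1$ let $Q(\tau)=\mathbb E[\chi\omega\varphi(F)]$, with $\hat J=1$ when $g_\tau=0$. By (9),

$$|Q'|=\big|\mathbb E\big[\varphi(F)\,(D^*(\chi w)+\chi\,\partial_\tau\omega)\big]\big|\le K\Delta/\lambda.$$

By (13), $|Q(\tau)-\mathbb E\varphi(F)|\le\zeta_0+K\lambda\sqrt d$. Choose $\lambda=(\Delta/\sqrt d)^{1/2}$. Then $F(g,Z)$ and $F(g+h,Z)$ are within total variation distance $K\xi+2\zeta_0$.

The outgoing cross-gradients add at most $\sqrt k\,\Delta\le K\xi$. Sampling multiplies the bound by $q$, and composition multiplies it by at most $T$. ∎

## Appendix D. Proof of Theorem 3

*Upper bounds.* Fix a safe $\bar\theta$. By Theorem 1 and Lemma 1, the view is $(0,\delta)$-DP when $d\ge K\ln(2T)$ and

$$\sigma\ge\max\big\{Kq\sqrt T,\ B/(\bar\theta\sqrt d)\big\}.\tag{14}$$

Take $\bar\theta=\infty$ if $a<a^*$, and $\bar\theta=\theta_*/2$ otherwise. By Theorem 2(b), $\sigma\ge Kq^2T^2\sqrt d$ also suffices.

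*The lower bound $q\sqrt T$.* Use the linear loss. Compare the all-zero dataset with the one in which a single record equals $C\mathbf e$. Sum the $\mathbf e$-coordinate of one outgoing cross-gradient over all rounds, in noise units. The two laws are $\mathcal N(0,T)$ and $\mathcal N(0,T)+\mathrm{Bin}(T,q)/\sigma$.

Since $qT\ge1$, the binomial variable is at least $\lfloor qT\rfloor\ge qT/2$ with probability at least $1/2$. For $\sigma=q\sqrt T/K_3$, the sum exceeds $qT/(4\sigma)$ with probability $\Phi(-K_3/4)$ under the first law and at least $\Phi(K_3/4)/2$ under the second. As $\delta<1/2$, this violates $(\epsilon,\delta)$-DP for large $K_3$.

*The lower bound for $a\ge a^*$.* Take

$$\sigma=\min\big\{B/(\theta_*\sqrt d),\ q^2T^2\sqrt d/K_4^2\big\}.$$

If $\sigma<1$, the previous bound already suffices. Otherwise Theorem 2(a) applies, and $qT\xi\ge K_4$. Since $qT\ge1$, for large $K_4$ we have

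$$\frac{qT\xi}{\xi+K}\ge\frac1{1+K/K_4}\ge0.9.$$

The alarm probability is then at least $1-e^{-0.9}>0.59$ under $\mathcal D'$ and at most $2Te^{-d/K}$ under $\mathcal D$. This violates $(\epsilon,\delta)$-DP, so $\sigma^*\ge\sigma$.

In the last regime of the theorem, this lower bound equals $B/(\theta_*\sqrt d)$ and the second term dominates in (14). Letting $\bar\theta\uparrow\theta_*$ gives the leading constant. ∎

## Appendix E. Proofs of Theorem 4 and Proposition 1

*Upper bound in Theorem 4.* Let the hidden message be $r_j=g'+Z'$, and put $\nu=\nu_j$. We may reveal its clean part $g'$ and all other incoming messages. The noise $Z'$ enters the view only through the current aggregate, which is equivalent to

$$\tilde F(g,z,z')=F(g,z)+\nu(g'+z'),$$

where $b$ now depends on $z'$.

Let $V$ contain $g,h,g'$. Replace $\Omega$ by the set of $(z,z')\in\Omega\times\Omega$ with $|\langle z,z'\rangle|\le\eta d$, and use the cutoff $\chi(z)\chi(z')\chi_0(\langle z,z'\rangle/(\eta d))$. The derivative and probability bounds for the cutoff are unchanged, and so is the proof of Lemma 3. The vector $r_j/\|r_j\|$ is tame, so $f/\Delta$ is tame in $(z,z')$. For each $\tau$ we choose a field $\mathbf v$ with $D_{(z,z')}\tilde F\,\mathbf v=f$.

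If $J(\theta)\ge1/2$, take $\mathbf v=(v,0)$ with $v$ from (11). For small $\eta$ we have $\|v\|\le3\|f\|$.

If $J(\theta)<1/2$, then (4) gives $1/(2a\|c'\|_\infty)\le\theta\le K$. In this case we move the two noise vectors in opposite directions. Let $n=(I-P)z/\sqrt d$ and $\mathbf n=(n,-n/\nu)$. Then

$$D\tilde F\,\mathbf n=J_1\mathbf e,\qquad J_1=\langle p,n\rangle-\langle p',n\rangle/\nu,\qquad p'=a_jc'(S_j)\frac{\|g_\tau\|}{\|r_j\|}\Big(\mathbf e-S_j\frac{r_j}{\|r_j\|}\Big).$$

We have $\langle\mathbf e,n\rangle=0$, $\langle\hat y,n\rangle=\sqrt{1-s^2}+O(\eta)$ and $\langle r_j,n\rangle/\|r_j\|=O(\eta)$. So $J_1$ is tame and $J_1=\theta(1-J(\theta))+O(\eta)$, which is bounded away from zero. Take

$$\mathbf v=(f,0)-J_1^{-1}\langle p,f\rangle\,\mathbf n.$$

By (8), the coefficient of $\mathbf n$ is at most $2\|f\|/\theta\le4a\|c'\|_\infty\|f\|$ in absolute value.

In both cases $\mathbf v$ is a sum of at most four terms $\kappa\mathbf u$. Each $\mathbf u$ is either $\mathbf n$ or $(u_0,0)$ for a fixed unit vector $u_0\in V$. Each $\kappa/\Delta$ is a tame scalar bounded by

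$$\kappa_0=\max\{3,\ 4a\|c'\|_\infty\}\cdot\sup\|f\|/\Delta.$$

We have $D^*(u_0,0)=\langle z,u_0\rangle$ and

$$D^*\mathbf n=\big(\|(I-P)z\|^2-d+\dim V-\langle z',(I-P)z\rangle/\nu\big)/\sqrt d.$$

On the support of the cutoff, therefore, $|D^*\mathbf u|\le K_\nu\eta\sqrt d$ and $\|\nabla D^*\mathbf u\|\le K_\nu$, where $K_\nu$ depends only on $\nu$. Differentiating $D^*(\chi\kappa\mathbf u)=\chi\kappa\,D^*\mathbf u-\langle\nabla(\chi\kappa),\mathbf u\rangle$ gives

$$\|\nabla D^*(\chi\mathbf v)\|\le\big(K_\nu\kappa_0+K\eta+K/(\eta^2d)\big)\Delta.$$

Apply Lemma 3 with $\ell=D^*(\chi\mathbf v)$ and small $\eta$, and then Lemma 1. This proves the upper bound with $\Lambda=K_\nu\kappa_0+1$. On the ring, $\nu=1$, $a_j=a$ and $\|f\|=O(a)\Delta$, so $\Lambda=O(a^2)$.

*Lower bound in Theorem 4.* Give both neighbors zero gradients, so that $r_j=Z_j$ is pure noise. Fix $\sigma$ and $\theta=4/a\le1/2$. Compare $g=m\mathbf e$ for $m=\theta\sqrt d$ and $m=\theta\sqrt d+\Delta$, realized by adjacent batches as in Appendix B, and let $d\to\infty$.

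With $u_j=\langle Z_j,\mathbf e\rangle$, the $\mathbf e$-coordinate of the normalized aggregate is

$$H(u,\rho,m)+\sum_{j\ne i}\big[u_j+am\,c(u_j/\|Z_j\|)\big].$$

Since $c(x)=\frac12-\frac x4+O(x^3)$ and $a\theta=4$, each bracket equals $am/2+o_P(1)$. So the neighbors' noise cancels in this coordinate. Expanding $H$, the coordinate equals a constant plus

$$Ju+\theta(1-J)(\rho-\sqrt d)+\big(J+ac(s)+a\big)(m-\theta\sqrt d)+o_P(1),$$

where

$$J=J(\theta)=1-\operatorname{sech}^2(s/2)\,(1+\theta^2)^{-3/2}\in[0,2\theta^2].$$

The variable $\rho-\sqrt d$ converges in law to $\mathcal N(0,\frac12)$ and is independent of $u$. The limiting noise is thus Gaussian, with variance at most $4\theta^4+\theta^2/2\le24/a^2$. The shift is at least $a\Delta$, which is more than $a^2\Delta/5$ standard deviations. This rules out $\Lambda<a^2/5$. ∎

*Proof of Proposition 1.* We have $F^\circ(g,Z)=Z+(1+ac(s)+b(g))g$. The second term is continuous in $g$, and away from zero its Jacobian is $A+ac(s)I+M$. So it is $\Lambda_0$-Lipschitz, and $F^\circ$ is a Gaussian mechanism with sensitivity at most $\Lambda_0\Delta$.

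The numbers $S(g+Z,g)$ and $s$ are the first coordinates of the unit vectors along $(m+u,\rho)$ and $(m,\sqrt d)$. Hence

$$m\,|S(g+Z,g)-s|\le2\sqrt{u^2+(\rho-\sqrt d)^2}.$$

By (12), the square of the right side has mean at most $12$. Multiplying by $a^2\|c'\|_\infty^2$ gives the claim. ∎
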